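# Impartial greenlining: Choosing a diverse criterion without favoring any applicant

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic greenlining replaces a selection criterion with a similar one whose results are more diverse. Each criterion ignores protected attributes, but the search among criteria does not, so an applicant's own attribute can decide whether she is admitted. We ask whether this can be avoided without historical data. We require a single criterion for everyone, chosen using the current applicants, such that no applicant's probability of admission depends on her own protected attribute. The answer turns on combinatorial discrepancy, and high discrepancy helps. For linear scorecards on $m$ random applicants with $d\ge2$ features, tolerance $\epsilon$ and failure probability $\delta$ are achievable if and only if $\epsilon\delta\gtrsim m^{-1/2+1/(2d)}$, up to logarithmic factors. For the axis-aligned cutoffs used in the original work on greenlining, the threshold is $(\log m)^{-\Theta(d)}$ when $d\ge3$. Both results follow from bounds for general classes of criteria.

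## Introduction

An admissions office that disregards ethnicity when it judges an applicant may still consult ethnicity when it sets the standard. Borgs et al. (2019) automate this second step. Their *greenlining* procedure takes a criterion, such as a test score cutoff, and returns the most similar criterion that admits a diverse class. On the current applicant pool, this procedure can favor individuals. If a criterion falls one student short of the diversity target, then a student it admits may get in exactly when she belongs to the minority group.

Borgs et al. point out that estimating diversity from historical data removes this effect. But past records may be missing, or may describe a different population. We ask whether they are necessary. Call a randomized rule for choosing a criterion *impartial* if changing an applicant's protected attribute never changes her own chance of admission. Can an impartial rule greenline the current pool?

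One could split the pool in two and judge each half by a criterion tuned on the other. That produces two standards, and it can reject an applicant who outscores an admitted one on every feature. We insist on one criterion for everybody.

Our rule runs a search on which each applicant has little influence, and then cancels the remaining influence exactly. With a small probability, it draws the criterion from a compensating lottery instead. This lottery must adjust many admission probabilities separately, and we prove that no rule can succeed unless the class of criteria has high discrepancy. As a result, two classes with almost the same VC dimension behave very differently. Linear scorecards reach tolerance $\epsilon$ with polynomially many applicants. Axis-aligned cutoffs need a number exponential in a power of $1/\epsilon$.

### Related work

**Impartial mechanisms.** Impartiality comes from peer selection (Alon et al., 2011; Holzman and Moulin, 2013), where splitting the agents into groups is a standard tool. The closest work we know is that of Chen et al. (2018), who study impartial mechanisms that fit one regression hyperplane to all agents. We know of no earlier bounds for the impartial choice of a selection criterion. Asudeh et al. (2019) search for the nearest fair scorecard without this requirement.

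**Privacy and stability.** Jagielski et al. (2019) learn fair classifiers privately with respect to the protected attribute. Dagan and Feldman (2020) nearly determine the cost of stable prediction for VC classes. These methods make an individual's influence small, whereas we make her influence on herself zero. In private data release, high discrepancy is an obstacle (Muthukrishnan and Nikolov, 2012). Here it is a prerequisite.

**Techniques.** Our search is a variant of the sparse vector technique (see Dwork and Roth, 2014). The lottery uses random halving with the contraction principle, following Talagrand (1990). Its geometric ingredients adapt the Haar functions of Roth (1954) and the finite differences of Chazelle, Matoušek, and Sharir (1995). Our lower bound is a score-function argument in the spirit of tracing attacks (Dwork et al., 2015; Cai, Wang, and Zhang, 2023), with a prior built from a factorization norm (Matoušek, Nikolov, and Talwar, 2020).

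## The general model and notation

There are $m$ applicants with known observable attributes $x_1,\dots,x_m$. Their protected attributes form a *profile* $z\in\{0,1\}^m$. We identify a criterion $t$ with the subset of $[m]$ that it admits and with that subset's indicator vector. The class $T$ of criteria is therefore finite. The minority share of a nonempty $t$ is $f(t,z)=\frac1{|t|}\sum_{i\in t}z_i$.

An *instance* consists of an input criterion $t_0$ and a family $W\subseteq T$ of *eligible* criteria that contains $t_0$. Each eligible criterion admits at least $\beta m$ applicants, for a constant $\beta>0$. Borgs et al. use the window $W=\{t:|t_0|\le|t|\le2|t_0|\}$.

As in their experiments, we call $t$ *diverse* if $f(t,z)\in[0.19,0.29]$. A profile is *feasible* if some eligible criterion is diverse. In that case $\mathrm{OPT}(z)$ is the least value of $|t\,\Delta\,t_0|$ among such criteria.

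A *rule* maps each profile to a distribution over $T$. Let $p_i(z)$ be the probability that the chosen criterion admits applicant $i$.

**Definition 1** (Impartiality). A rule is *impartial* if, for every $i$, the function $p_i(z)$ does not depend on $z_i$.

**Definition 2** (Accuracy). Let $\epsilon,\delta\in(0,1)$. A criterion $t$ is *acceptable* for a feasible profile $z$ if
$$t\in W,\qquad f(t,z)\in[0.19-\epsilon,\,0.29+\epsilon],\qquad |t\,\Delta\,t_0|\le \mathrm{OPT}(z)+\epsilon m.$$
A rule is *$(\epsilon,\delta)$-accurate* if, on every feasible profile, it returns an acceptable criterion with probability at least $1-\delta$.

Both definitions quantify over all profiles. We assume nothing about how protected and observable attributes are related.

**Notation.** Logarithms are natural unless marked otherwise. The positive constants $c$ and $C$ may change from line to line. They depend only on $\beta$, on an upper bound for $\mathrm{VCdim}(T)$, and on the parameters $d$ and $\kappa$ below. We always assume $m\ge C$. By Sauer's lemma, $\log(2|T|)\le C\log m$.

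## General model instantiations

### University admissions

Suppose each applicant has $d$ numerical features. We compare two classes.

- A *scorecard* admits $x$ when $\langle\omega,x\rangle\ge b$, where the weights $\omega$ are nonnegative.
- An *intersection of cutoffs* admits $x$ when $x[j]\ge b[j]$ for every $j$. This is the class used by Borgs et al.

In the *median instance*, $t_0$ admits the $\lceil m/2\rceil$ applicants who rank highest on the first feature, and $W$ is the window above.

**Theorem 1.** *Fix $d\ge2$. Draw $x_1,\dots,x_m$ independently from a density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$. Each of the following holds with probability at least $0.9$.*

*(a) Let $T$ be the scorecards and let $D=m^{1/2-1/(2d)}$. Every instance has an impartial $(\epsilon,\delta)$-accurate rule whenever*
$$\epsilon\delta\ge \frac{C\log^2m}{D}.$$
*If the median instance has such a rule with $\epsilon\le c$ and $\delta\le1/4$, then*
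$$\epsilon\delta\ge\frac{c}{D\log^2m}.$$

*(b) Let $T$ be the intersections of cutoffs. The same two statements hold with the respective bounds*
$$\epsilon\delta\ge\frac{C\log\log m}{(\log m)^{(d-2)/2}}\qquad\text{and}\qquad\epsilon\delta\ge\frac{c}{(\log m)^{d+1}}.$$

The proof is in the appendix. For fixed $\delta$, the best tolerance for scorecards is about $m^{-1/4}$ with two features and $m^{-1/3}$ with three. As $d$ grows, the exponent approaches that of the $m^{-1/2}$ rate for estimating diversity from $m$ historical records. Confidence, however, costs a factor of $1/\delta$, where historical data costs only $\sqrt{\log(1/\delta)}$.

## Impartiality guarantees

We now turn to general classes. The compensating lottery is built from signed combinations of criteria, each of which affects mainly one applicant.

**Definition 3** (Probes). A *probe system* for $A\subseteq[m]$ is a collection of reals $a_i(t)$, for $i\in A$ and $t\in T$, with the following property. Writing $K_{ij}=\sum_t a_i(t)\,t[j]$, for every $j\in A$ we have
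$$\sum_t a_j(t)=0,\qquad K_{jj}=1,\qquad \sum_{i\in A\setminus\{j\}}|K_{ij}|\le\tfrac12.$$
Its *cost* is $M=\sum_t\big(\sum_{i\in A}a_i(t)^2\big)^{1/2}$.

Giving each applicant her own pair of criteria that differ only on her would cost $2m$. The cost falls when many probes share the same criteria.

**Theorem 2.** *Suppose $A$ omits at most $\beta\epsilon m/8$ applicants and has a probe system of cost $M$. If*
$$\epsilon\delta\ge C\,\frac Mm\,\sqrt{\log m}\,\log\frac2{\epsilon\delta},$$
*then every instance has an impartial $(\epsilon,\delta)$-accurate rule. This remains true if acceptability requires $|t\,\Delta\,t_0|\le\mathrm{OPT}(z)$.*

### Impossibility with low discrepancy

The *hereditary discrepancy* of $T$ is
$$\mathrm{herdisc}(T)=\max_{J\subseteq[m]}\ \min_{s\in\{\pm1\}^J}\ \max_{t\in T}\Big|\sum_{i\in t\cap J}s_i\Big|.$$
We work with a closely related quantity.

**Definition 4** (Factorization norm). $\gamma_2(T)$ is the least $G$ for which there are Euclidean vectors $U_t$ and $V_i$ with $t[i]=\langle U_t,V_i\rangle$, $\|U_t\|\le G$, and $\|V_i\|\le1$.

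Matoušek, Nikolov, and Talwar (2020) show that the two quantities agree up to logarithmic factors. We use their inequality
$$\gamma_2(T)\le C\log(2|T|)\,\mathrm{herdisc}(T).\tag{1}$$

A lower bound needs an instance in which there is a real decision to make.

**Definition 5** (Ladder). A *ladder* consists of an eligible criterion $t_1$ and disjoint sets $Q,J,P\subseteq t_0\setminus t_1$ of a common size $k\ge\beta m$. Every eligible criterion that meets $Q$ must contain $J$, and every eligible criterion that meets $J$ must contain $P$.

In admissions, $Q$, $J$, and $P$ can be groups of weaker, middling, and stronger applicants. In any class, the instance $W=\{t_0,t_1\}$ has a ladder as soon as $|t_0\setminus t_1|\ge3\lceil\beta m\rceil$.

**Theorem 3.** *If an instance with a ladder has an impartial $(\epsilon,\delta)$-accurate rule with $\epsilon\le c$ and $\delta\le1/4$, then*
$$\Big(\epsilon+\sqrt{\tfrac{\log m}{m}}\Big)\Big(\delta+\frac1m\Big)\ge\frac{c}{\gamma_2(T)\log m}.$$

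If all features rank the middle group in the same order, a larger pool does not help at all. So Theorem 1 needs some assumption that the applicants are spread out.

**Theorem 4.** *Suppose an instance has a ladder with $J=\{j_1,\dots,j_k\}$, and every criterion in $T$ that admits $j_l$ also admits $j_{l+1}$. Then no impartial rule is $(\epsilon,\delta)$-accurate with $\epsilon\le c$ and $\delta<1/2$.*

Theorems 2–4 are proved in the appendix.

## Limitations

Impartiality concerns an applicant's chances before the criterion is drawn. It does not stop her attribute from affecting other applicants, and we make no claim about its legal status.

Theorem 1(a) is tight only up to logarithmic factors. Part (b) determines the exponent of $\log m$ only up to a constant factor, and its positive half is vacuous for $d=2$. We do not show that Theorems 2 and 3 match on every pool.

Finally, our guarantees do not address running time. The rule samples from a family containing at least half of all subsets of $A$, and we do not know how to test membership in that family efficiently.

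## Conclusion

A decision-maker can tune one criterion to the current applicants while leaving each applicant's chances exactly independent of her own protected attribute. The price depends on the form of the criteria. It vanishes polynomially fast for scorecards and at best polylogarithmically for intersections of cutoffs. This gives a reason to prefer weighted scores when historical data is unavailable.

## Additional results for university admissions

We construct probes for both classes and then deduce Theorem 1 from Theorems 2 and 3.

Suppose criteria are indexed by a space $\Omega$ of finite measure $|\Omega|$. Given functions $\phi_i$ on $\Omega$, let $a_i(t)$ be the integral of $\phi_i$ over the indices that yield $t$. The triangle and Cauchy–Schwarz inequalities give
$$M\le\int_\Omega\Big(\sum_i\phi_i^2\Big)^{1/2}\le\Big(|\Omega|\sum_i\|\phi_i\|_2^2\Big)^{1/2}.\tag{2}$$
In the next two lemmas, the pool is drawn as in Theorem 1.

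**Lemma 1.** *With probability at least $0.95$, the scorecards have a probe system for $A=[m]$ of cost at most $Cm^{1/2+1/(2d)}(\log m)^{1/6}$.*

*Proof.* Let $\omega$ have independent coordinates, each with a fixed smooth density supported in $[1,2]$. Let $\Omega$ consist of the pairs $(\omega,b)$ with $b\in[-1,3d+1]$, under the law of $\omega$ times Lebesgue measure. For a scale $R_i\ge1$ chosen below and $l=0,\dots,d+1$, set
$$\phi_i(\omega,b)=R_i(-1)^l\binom{d+1}{l}\quad\text{when}\quad R_i\big(b-\langle\omega,x_i\rangle\big)\in(l-1,l].$$
Set $\phi_i=0$ elsewhere. Then $\int\phi_i=0$ and $\|\phi_i\|_2^2\le CR_i$. With $S$ uniform on $[0,1)$ and independent of $\omega$,
$$K_{ij}=\sum_{l=0}^{d+1}(-1)^l\binom{d+1}{l}\Pr[Y\ge l],\qquad Y=R_i\langle\omega,x_j-x_i\rangle+S.$$
In particular, $K_{ii}=1$.

For $j\ne i$, let $r_{ij}=\|x_i-x_j\|_\infty$. Then $Y$ is $\pm R_ir_{ij}$ times one coordinate of $\omega$, plus an independent variable. So the $d$-th derivative of its density is at most $C(R_ir_{ij})^{-(d+1)}$ in absolute value. Up to sign, $K_{ij}$ is a finite difference of order $d+1$ of the tail function of $Y$. The mean value theorem gives
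$$|K_{ij}|\le C(R_ir_{ij})^{-(d+1)}.$$

Let $h=m^{-1/d}$ and $h_i=\min\{h,\min_{j\ne i}r_{ij}\}$. Choose $R_i=C_1(\log m)^{1/(d+1)}/h_i$. Then
$$|K_{ij}|\le\frac{C}{C_1^{d+1}\log m}\min\{1,h/r_{ij}\}^{d+1}.$$
By a Chernoff bound, with probability $1-o(1)$ every cell of the grid of side $h$ holds at most $C\log m$ applicants. There are $O(q^{d-1})$ cells exactly $q\ge1$ steps from the cell of $x_j$, and their points are at distance at least $(q-1)h$ from $x_j$. Hence $\sum_{i\ne j}|K_{ij}|\le C/C_1^{d+1}$, which is at most $1/2$ for a large constant $C_1$.

For $s\le h$ we have $\Pr[h_i<s]\le\kappa m(2s)^d$. Since $d\ge2$,
$$\mathbb E[1/h_i]=\frac1h+\int_0^h\Pr[h_i<s]\,\frac{ds}{s^2}\le Cm^{1/d}.$$
By Markov's inequality, $\sum_iR_i\le Cm^{1+1/d}(\log m)^{1/3}$ with probability at least $0.97$. Now apply (2). □

**Lemma 2.** *With probability at least $0.95$, the intersections of cutoffs have a probe system of cost at most $Cm/(\log m)^{(d-1)/2}$ for a set $A$ that omits at most $Cm/(\log m)^{d-1}$ applicants.*

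*Proof.* Index the criteria by $b\in\Omega=[0,1]^d$. For a dyadic box $B$, let $\chi_B$ be its Haar function. This is the product over coordinates of the function that is $+1$ on the lower half of the side, $-1$ on the upper half, and $0$ elsewhere. These functions are orthogonal, have integral zero, and satisfy $\|\chi_B\|_2^2=|B|$. Define
$$\psi_B(x)=\int\chi_B(b)\,\mathbf 1\{x\ge b\}\,db.$$
This is a product of tent functions and vanishes outside $B$. Call $x$ *central* in $B$ if it lies in the middle half of every side. In that case $\psi_B(x)\ge4^{-d}|B|$.

Let $\ell$ be the least integer with $\kappa m2^{-\ell}\le2^{-d-3}$. A *shape* is a vector $r$ of $d$ nonnegative integers with sum $\ell$. There are $L=\binom{\ell+d-1}{d-1}=\Theta(\log^{d-1}m)$ shapes. Let $B_{i,r}$ be the dyadic box containing $x_i$ with side lengths $2^{-r[1]},\dots,2^{-r[d]}$. Call $r$ *good* for $i$ if $x_i$ is central in $B_{i,r}$ and this box contains no other applicant.

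Let $A$ consist of the applicants with at least $2^{-d-2}L$ good shapes. For $i\in A$, let $\phi_i$ be the average of $\chi_{B_{i,r}}/\psi_{B_{i,r}}(x_i)$ over her good shapes. Then $K$ is the identity. Orthogonality gives $\|\phi_i\|_2^2\le C2^\ell/L\le Cm/L$, so (2) gives $M\le Cm/\sqrt L$.

By Markov's inequality, it remains to show that $\Pr[i\notin A]\le C/L$.

First, $x_i$ is central in $B_{i,r}$ when, for every $j$, binary digits $r[j]+1$ and $r[j]+2$ of $x_i[j]$ differ. For a uniform point, these $d(\ell+1)$ comparisons of digits are independent fair bits. Each bit affects at most a $d/\ell$ fraction of the shapes, and the expected fraction of central shapes is $2^{-d}$. By McDiarmid's inequality and the density bound, this fraction is below $2^{-d-1}$ with probability at most $\kappa e^{-c\ell}\le C/L$.

Second, condition on $x_i$. Let $Y_j$ be the fraction of shapes with $x_j\in B_{i,r}$, and let $Y=\sum_{j\ne i}Y_j$. The terms are independent and $\mathbb EY\le2^{-d-3}$. Since $|B_{i,r}\cap B_{i,r'}|=2^{-\ell-\|r-r'\|_1/2}$,
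$$\operatorname{Var}Y\le\frac{\kappa m}{L^2}\sum_{r,r'}2^{-\ell-\|r-r'\|_1/2}\le\frac CL.$$
By Chebyshev's inequality, $Y>2^{-d-2}$ with probability at most $C/L$.

If neither event occurs, the fraction of good shapes is at least $2^{-d-1}-Y\ge2^{-d-2}$. □

*Proof of Theorem 1.* For the positive statements, insert Lemmas 1 and 2 into Theorem 2. The assumed bounds on $\epsilon\delta$ make $\log\frac2{\epsilon\delta}$ at most $\log m$ in (a) and at most $C\log\log m$ in (b). In (b), they also ensure that $A$ omits at most $\beta\epsilon m/8$ applicants.

For the converses, we first find a ladder. Let $t_1$ admit the $\lceil m/2\rceil$ applicants who rank highest on the second feature, so that $t_1$ is eligible. Put $a=1/(4\kappa)$. The regions $\{x[1]>1-a\}$ and $\{x[2]<a\}$ each have probability at most $1/4$. So with probability $1-o(1)$, every applicant in the box
$$(1-a,1)\times(0,a)\times(0,1)^{d-2}$$
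lies in $t_0\setminus t_1$. Cut each side of this box into thirds. With probability $1-o(1)$, each of the three diagonal sub-boxes holds at least $cm$ applicants. Take equally many applicants from the lowest, middle, and highest sub-box to form $Q$, $J$, and $P$. All our criteria are monotone in every feature, so this is a ladder for a suitable constant $\beta$.

Next we bound $\gamma_2(T)$. Matoušek (1995) proves that any $n$ points in $\mathbb R^d$ can be signed so that the signed sum over every half-space is $O(n^{1/2-1/(2d)})$ in absolute value. For scorecards, (1) therefore gives $\gamma_2(T)\le CD\log m$.

For intersections of cutoffs, sort the applicants by each feature and put $q=\lceil\log_2m\rceil+1$. A cutoff admits a disjoint union of at most $q$ dyadic blocks of ranks, and each applicant lies in $q$ blocks. Intersecting blocks across features expresses $t[i]$ as the inner product of two $0/1$ vectors with at most $q^d$ ones each. Thus $\gamma_2(T)\le q^d$.

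Now apply Theorem 3. Its left side is at most $\epsilon\delta+2\sqrt{(\log m)/m}$. In both cases, the second term is negligible compared with the resulting lower bound. □

## Proofs of impartiality guarantees

We twice use a standard maximal inequality. If $X_1,\dots,X_n$ are centered Gaussian variables or Rademacher sums, each of variance at most $\sigma^2$, then
$$\mathbb E\max_j|X_j|\le\sigma\sqrt{2\log(2n)}.\tag{3}$$

### Proof of Theorem 2

We first show that the admission probabilities of a random half of $A$ can be adjusted separately. Define
$$\pi(t)=\frac1M\Big(\sum_ia_i(t)^2\Big)^{1/2},\qquad \mu=\sum_t\pi(t)\,t,\qquad Z_0=M\sqrt{2\log(2|T|)},\qquad\eta=\frac1{8Z_0}.$$
Call $I\subseteq A$ *adjustable* if, for every $u\in[-\eta,\eta]^I$, some distribution over $T$ admits each $i\in I$ with probability exactly $\mu_i+u_i$.

**Lemma 3.** *At least half of the subsets of $A$ are adjustable.*

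*Proof.* Choose $I$ uniformly. Let $s_i=1$ for $i\in I$ and $s_i=-1$ for $i\in A\setminus I$. Define
$$Z=\sup_{g:\ \mathbb E_\pi|g|\le1}\ \sum_{i\in A}s_i\Big|\sum_ta_i(t)g(t)\Big|\ \ge\ 0.$$
The contraction principle (Ledoux and Talagrand, 1991) gives $\mathbb E\sup_y\sum_is_i|y_i|\le\mathbb E\sup_y\sum_is_iy_i$ over any bounded set of vectors $y$. With (3), this yields
$$\mathbb EZ\le\mathbb E\max_{t:\,\pi(t)>0}\frac{\big|\sum_is_ia_i(t)\big|}{\pi(t)}\le Z_0.$$
So $Z\le2Z_0$ with probability at least $1/2$. Fix such an $I$.

Let $w$ be any vector supported on $I$, and put $g(t)=\langle w,t-\mu\rangle$. By Definition 3, $\sum_ta_i(t)g(t)=w_i+e_i$ with $\sum_{i\in A}|e_i|\le\|w\|_1/2$. Since $\mathbb E_\pi g=0$,
$$\tfrac12\|w\|_1\le\sum_{i\in A}s_i|w_i+e_i|\le2Z_0\,\mathbb E_\pi|g|\le4Z_0\max_tg(t).$$
Hence $\max_t\langle w,t-\mu\rangle\ge\eta\|w\|_1\ge\langle w,u\rangle$ for every $u\in[-\eta,\eta]^I$. On the coordinates in $I$, no hyperplane strictly separates $\mu+u$ from the convex hull of $T$. So $\mu+u$ lies in that hull. □

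Next we describe the search. List the eligible criteria by increasing distance from $t_0$. Keep a criterion if it differs from every previously kept one on more than $\beta\epsilon m/4$ applicants. Let $N$ be the list of kept criteria.

Haussler (1995) proves that a family of VC dimension $v$ whose members pairwise differ on an $\alpha$ fraction of the points has at most $e(v+1)(2e/\alpha)^v$ members. Therefore
$$\log\frac{12|N|}{\delta}\le C\log\frac2{\epsilon\delta}.\tag{4}$$

Given $I\subseteq A$, let $\hat f(t)=\frac2{|t|}\sum_{i\in t\cap I}z_i$. Let $\mathrm{gap}(t)$ be the distance from $\hat f(t)$ to the interval $[0.19-\epsilon/2,\,0.29+\epsilon/2]$. The *scan* goes through $N$ in order. On reaching $t$, it stops and returns $t$ with probability $e^{-\Lambda\,\mathrm{gap}(t)}$, where $\Lambda=\frac4\epsilon\log\frac{3|N|}\delta$. If it never stops, it returns $t_0$.

Let $q_i(z)$ be the probability that the scan admits $i$. Call $I$ *representative* for $z$ if $|\hat f(t)-f(t,z)|\le\epsilon/4$ for all $t\in N$.

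**Claim 1.** *Changing one entry of $z$ changes each $q_i(z)$ by at most $\lambda=2\Lambda/(\beta m)$.*

*Proof.* Each gap changes by at most $2/(\beta m)$, so each stopping probability changes by a factor between $e^{-\lambda}$ and $e^\lambda$. Run the two scans with the same uniform random number at each position. At the first position where either stops, both stop with conditional probability at least $e^{-\lambda}$. So their outputs differ with probability at most $\lambda$. □

**Claim 2.** *If $z$ is feasible and $I$ is representative, then with probability at least $1-\delta/3$ the scan returns an acceptable $t$ with $|t\,\Delta\,t_0|\le\mathrm{OPT}(z)$.*

*Proof.* Let $t^*$ be optimal. Some $t'\in N$ is at least as close to $t_0$ and has $|t'\Delta t^*|\le\beta\epsilon m/4$. The terms $z_i-f(t^*,z)$ sum to zero over $t^*$, so
$$|f(t',z)-f(t^*,z)|\le|t'\Delta t^*|/|t'|\le\epsilon/4.$$
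Thus $\mathrm{gap}(t')=0$, and the scan stops no later than $t'$. A criterion in $N$ whose share is more than $\epsilon$ outside $[0.19,0.29]$ has gap at least $\epsilon/4$. The scan stops there with probability at most $\delta/(3|N|)$. A union bound proves the claim. □

*Proof of Theorem 2.* Choose $I$ uniformly among the adjustable sets, without looking at $z$. Let $z^{(i)}$ be $z$ with entry $i$ set to zero, and let $\gamma=\delta/3$. With probability $1-\gamma$, run the scan. With probability $\gamma$, draw from a distribution that admits each $i\in I$ with probability
$$\mu_i-\frac{1-\gamma}{\gamma}\big(q_i(z)-q_i(z^{(i)})\big).$$
By (4) and the hypothesis of the theorem, $\lambda/\gamma\le\eta$. So this distribution exists by Claim 1 and adjustability. Its targets depend only on the entries of $z$ in $I$, and we choose it as a function of $I$ and those entries.

Condition on $I$. If $i\notin I$, the rule never reads $z_i$. If $i\in I$, her admission probability is $(1-\gamma)q_i(z^{(i)})+\gamma\mu_i$, which does not involve $z_i$. Hence the rule is impartial.

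For a uniform subset $I$ of $A$, the mean of $\hat f(t)$ is within $\epsilon/8$ of $f(t,z)$. By Hoeffding's inequality and Lemma 3, our adjustable set fails to be representative with probability at most $4|N|e^{-\beta\epsilon^2m/128}$. To bound this, note that
$$|A|=\sum_t\sum_{i\in A}a_i(t)\,t[i]\le M\sqrt{|A|},$$
so $M\ge\sqrt{m/2}$. The hypothesis then makes $\epsilon^2m$ at least a large constant times $\log\frac2{\epsilon\delta}$. By (4), the probability above is at most $\delta/3$.

The rule can fail through an unrepresentative $I$, through the scan (Claim 2), or through the compensating draw. Each contributes probability at most $\delta/3$. □

### Proofs of Theorems 3 and 4

Both proofs use the same family of profiles. Set
$$\rho=\sqrt{\frac{\log(2m|T|)}{2\beta m}},\qquad\theta_0=\frac{\epsilon+2\rho}{\beta}.$$
Since $\epsilon\le c$ and $m\ge C$, we may assume that $\theta_0\le10^{-4}$.

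Given $u\in[-0.01,0.01]^J$ with average $\bar u$, draw the entries of $z$ independently. Their means are $0$ on $P$, $0.38$ on $Q$, $0.19+u_i$ for $i\in J$, and $0.19+\rho$ elsewhere. Call $z$ *typical* for $u$ if every eligible criterion has share within $\rho$ of its expectation. By Hoeffding's inequality and a union bound, this holds with probability at least $1-1/m$.

**Lemma 4.** *A typical profile is feasible, and every acceptable criterion either contains $J$ or is disjoint from $J$. It contains $J$ if $\bar u>\theta_0$, and it is disjoint from $J$ if $\bar u<-\theta_0$.*

*Proof.* The share of $t_1$ lies in $[0.19,0.19+2\rho]$, so the profile is feasible.

An eligible $t$ that meets $J$ contains $P$. Hence
$$f(t,z)\le0.19+2\rho+\frac{\sum_{i\in t\cap J}u_i-0.19\,(k-|t\cap Q|)}{|t|}.$$
If $t$ does not contain $J$, then it misses $Q$, and the numerator is at most $-0.18k$. If $t$ contains $J$ and $\bar u<-\theta_0$, the numerator is less than $-\theta_0k$. In both cases $f(t,z)<0.19+2\rho-\beta\theta_0=0.19-\epsilon$, so $t$ is not acceptable.

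If $\bar u>\theta_0$, then $f(t_0,z)$ lies between $0.19+\beta\theta_0-\rho$ and $0.2+2\rho$. So $t_0$ is diverse and $\mathrm{OPT}(z)=0$. An acceptable criterion then differs from $t_0$ on at most $\epsilon m<k$ applicants. It therefore meets $J$, and so contains $J$. □

*Proof of Theorem 3.* All vectors in this proof are restricted to the coordinates in $J$. Let $G=\gamma_2(T)$, let $V$ be the matrix with columns $V_i$ for $i\in J$, and put $\Gamma=V^\top V+\mathrm{Id}$. Then $\Gamma_{ii}\le2$.

Write $\|w\|_*^2=w^\top\Gamma^{-1}w$. Since $t=V^\top U_t$ and $V\Gamma^{-1}V^\top\preceq\mathrm{Id}$, every criterion has $\|t\|_*\le G$. This includes the all-ones vector $\mathbf 1$, which is the restriction of $t_0$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\bar t=|t\cap J|/k$. Then
$$\|\Pi t\|_*=\|t-\bar t\,\mathbf 1\|_*\le2G.\tag{5}$$

*The prior.* Let $\theta\sim\mathcal N(0,\tau^2)$ with $\tau=10\theta_0\le10^{-3}$. Independently, let $\zeta$ have the law $\mathcal N(0,s^2\Gamma)$ conditioned on $\langle\mathbf 1,\zeta\rangle=0$. Conditioning does not increase Gaussian variances, so $\operatorname{Var}\zeta_i\le2s^2$. Take $s=c/\sqrt{\log m}$ small enough that $\Pr[\max_i|\zeta_i|>0.005]\le10^{-4}$.

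Put $\xi=\theta\mathbf 1+\zeta$, and obtain $u$ by clipping each entry of $\xi$ to $[-0.01,0.01]$. Draw $z$ from $u$ as above, and draw $t$ from the rule.

*The identity.* The vector $\xi$ is a nondegenerate centered Gaussian with inverse covariance
$$H=\frac{\mathbf 1\mathbf 1^\top}{k^2\tau^2}+\frac{\Pi\Gamma^{-1}\Pi}{s^2}.$$
Since $\mathbb E[H\xi\xi^\top]=\mathrm{Id}$, the centered variable $(H\xi)_i$ is independent of $(\xi_j)_{j\ne i}$. By impartiality, $\Pr[i\in t\mid\xi]$ is a function of $(\xi_j)_{j\ne i}$ alone. Summing over $i$ gives $\mathbb E\langle H\xi,t\rangle=0$.

Now $H\xi=\frac{\theta}{k\tau^2}\mathbf 1+y$, where $y=\Pi H\xi$ has covariance $\Pi\Gamma^{-1}\Pi/s^2$. Thus
$$\frac{\mathbb E[\theta\,\bar t\,]}{\tau^2}=-\mathbb E\langle y,t\rangle.\tag{6}$$

*The left side is large.* Let $F$ be the event that some entry is clipped or $z$ is atypical. Then $\Pr[F]\le10^{-3}$. Let $F'$ be the event that $z$ is typical but $t$ is not acceptable. Then $\Pr[F'\mid\xi]\le\delta$.

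Outside $F\cup F'$ we have $\bar u=\theta$, and Lemma 4 gives $\theta(\bar t-\frac12)=|\theta|/2$ whenever $|\theta|>\theta_0$. So in all cases,
$$\theta\big(\bar t-\tfrac12\big)\ge\tfrac12|\theta|-\theta_0-|\theta|\,\mathbf 1_{F\cup F'}.$$
Take expectations, using $\mathbb E\theta=0$, $\mathbb E|\theta|=\tau\sqrt{2/\pi}$, and Cauchy–Schwarz for the event $F$. Since $\delta\le1/4$,
$$\mathbb E[\theta\,\bar t\,]\ge\big(\tfrac12-\delta\big)\tau\sqrt{2/\pi}-\frac\tau{10}-\tau\sqrt{10^{-3}}\ge\frac\tau{20}.$$

*The right side is small.* Since $y\perp\mathbf 1$, we have $\langle y,t\rangle=0$ unless $t$ admits some but not all of $J$. By Lemma 4, that event has probability at most $\delta+1/m$ given any value of $\xi$. By (5) and (3),
$$|\mathbb E\langle y,t\rangle|\le\Big(\delta+\frac1m\Big)\,\mathbb E\max_{t'\in T}|\langle y,t'\rangle|\le\Big(\delta+\frac1m\Big)\frac{2G}{s}\sqrt{2\log(2|T|)}.$$

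Substituting both estimates into (6) gives $\tau(\delta+1/m)\ge c/(G\log m)$. Since $\tau\le C\big(\epsilon+\sqrt{(\log m)/m}\big)$, the theorem follows. □

*Proof of Theorem 4.* Suppose an impartial rule is $(\epsilon,\delta)$-accurate. Draw $z^+$ from $u\equiv0.01$ and $z^-$ from $u\equiv-0.01$, using the same entries outside $J$. Both are typical with probability at least $1-2/m$, so fix such a pair. By Lemma 4, $p_{j_1}(z^+)\ge1-\delta$ and $p_{j_k}(z^-)\le\delta$.

Let $z^l$ agree with $z^-$ on $j_1,\dots,j_l$ and with $z^+$ elsewhere. Impartiality gives $p_{j_l}(z^{l-1})=p_{j_l}(z^l)$. The ordering of $J$ gives $p_{j_l}(z^l)\le p_{j_{l+1}}(z^l)$ for $l<k$. Chaining these relations from $z^0=z^+$ to $z^k=z^-$ yields $1-\delta\le\delta$. □
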